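# The exact convergence rate of an online conjugate gradient algorithm in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online conjugate gradient (CG) methods are meant to keep the speed of CG while reading one mini-batch per step and requiring no tuning. We determine when they do so for high-dimensional least squares. The method studied uses the Hestenes-Stiefel coefficient, an exact mini-batch line search, and no restarts. For every limiting spectrum and every ratio of batch size to dimension, we prove that it turns into a heavy-ball method, and we identify its parameters and its exact linear rate from two scalar equations. The proof rests on an entropy that is monotone along the iteration. Let the Hessian $H$ have extreme eigenvalues $\mu,L$, and let $\kappa=L/\mu$. There is a sharp critical batch size, between $\operatorname{tr}H^2/(\mu L)$ and twice that number. Below it the speed is $O(1/\kappa)$. Above it the speed has order $\min\{\kappa^{-1/2},\operatorname{tr}H^2/(L\operatorname{tr}H)\}$. In particular, a problem that batch CG solves in two steps can slow the online method to the speed of steepest descent at every batch ratio.

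**Keywords:** online learning; stochastic optimization; conjugate gradient; acceleration; entropy

**Mathematics Subject Classification:** 65K05, 65F10, 68W27

## 1. Introduction

Throughout, boldface letters are vectors, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. For a stream of independent samples $(\mathbf z,y)\in\mathbb R^n\times\mathbb R$, we consider

$$\min_{\mathbf w\in\mathbb R^n} f(\mathbf w)=\tfrac12\,\mathbb E(\mathbf z^\top\mathbf w-y)^2. \tag{1.1}$$

The Hessian $H=\mathbb E\,\mathbf z\mathbf z^\top$ has its eigenvalues in $[\mu,L]$, and $\kappa=L/\mu$. The average loss on a mini-batch $\mathcal S$ of $b$ samples is denoted by $f_{\mathcal S}$.

Stochastic gradient descent (SGD) moves along a mini-batch gradient $\mathbf g_t$. Adding momentum gives the heavy-ball method [14],

$$\mathbf x_{t+1}=\mathbf x_t-\alpha\mathbf g_t+\beta(\mathbf x_t-\mathbf x_{t-1}). \tag{1.2}$$

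With large batches, (1.2) halves the error in $O(\sqrt\kappa)$ steps [2, 11], provided that $\alpha$ and $\beta$ are tuned to the spectrum. Batch CG achieves this without tuning, and it is faster still when the eigenvalues are clustered.

Several authors have therefore made CG stochastic. Schraudolph and Graepel [15] did so for quadratic problems. Jin et al. [7] combined CG with the variance reduction of Johnson and Zhang [8] and a mini-batch line search. Xue et al. [18], whose paper is our starting point, used the same design with the improved Fletcher-Reeves coefficient of Jiang and Jian [6]. The linear convergence theorems in [7, 18] require the CG coefficient to stay below the reciprocal of a condition number, so they cannot detect a gain from conjugacy. Zeng et al. [19, 20] gave stochastic CG methods for linear systems whose bounds are at least as good as those of the corresponding gradient methods. None of these results identifies the actual rate.

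Other work points in both directions. Golub and Ye [4] and Notay [13] obtained robustness results for small changes of the preconditioner, whereas Knyazev and Lashuk [10] showed that adversarial changes can reduce CG to steepest descent. Wu et al. [17] showed that greedily chosen learning rates and momenta can perform poorly on noisy quadratics. Without sampling noise, CG has a deterministic high-dimensional limit [3], and average-case optimal methods approach the heavy-ball method when the spectral density is positive on an interval [16].

This paper determines the long-run behavior of an unrestarted online CG method when $b$ is proportional to $n$.

- The learning rate, the CG coefficient and the one-step error ratio converge to explicit constants (Theorem 2). Time and dimension may tend to infinity in any manner.
- Acceleration has a sharp batch-size threshold. Above the threshold, it occurs exactly when $\operatorname{tr}H^2/\operatorname{tr}H$ is at least of order $\sqrt{\mu L}$ (Theorem 3).
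- The limiting rate is always slower than the worst-case rate of batch CG, however clustered the spectrum is (Theorem 3).

To our knowledge, no exact linear rate was previously known for such a method. Following the spectral measure of the normalized error is an idea of Akaike [1], and our entropy is of the Szegő type familiar from sum rules [9]. The new ingredient is its monotonicity under sampling noise (Theorem 1).

Section 2 recalls batch CG. Section 3 presents the online method and proves the limit theorem. Section 4 compares its speed with that of the batch methods, and Section 5 concludes.

## 2. Brief introduction of HS CG

The Hestenes-Stiefel (HS) method [5] starts from $\mathbf d_0=-\nabla f(\mathbf x_0)$ and sets

$$\mathbf x_{t+1}=\mathbf x_t+\alpha_t\mathbf d_t,\qquad \mathbf d_{t+1}=-\nabla f(\mathbf x_{t+1})+\frac{\nabla f(\mathbf x_{t+1})^\top\mathbf u_t}{\mathbf d_t^\top\mathbf u_t}\,\mathbf d_t, \tag{2.1}$$

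where $\mathbf u_t=\nabla f(\mathbf x_{t+1})-\nabla f(\mathbf x_t)$. On a quadratic, this coefficient makes consecutive directions conjugate. We use the following classical facts only for comparison.

**Lemma 1** ([12], Section 5.1). *With exact line search on a strongly convex quadratic, (2.1) terminates in at most as many steps as $H$ has distinct eigenvalues, and*

$$f(\mathbf x_t)-\min f\le 4\Big(\frac{1-\kappa^{-1/2}}{1+\kappa^{-1/2}}\Big)^{2t}\big(f(\mathbf x_0)-\min f\big).$$

We say that a method has *speed* $\gamma$ if its error contracts by $((1-\gamma)/(1+\gamma))^2$ per step. The worst-case speed is $\kappa^{-1/2}$ for CG and $\kappa^{-1}$ for steepest descent.

## 3. Online method and theoretical analysis

### 3.1. SHS CG method

The stochastic HS (SHS) method performs each step of (2.1) on a new mini-batch. As in [7, 18], one batch serves for both the line search and the next gradient.

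> **Algorithm 1: SHS CG method**
>
> Given $\mathbf x_0$, draw a batch $\mathcal S$ and set $\mathbf d_0\leftarrow-\nabla f_{\mathcal S}(\mathbf x_0)$.
>
> **for** $t=0,1,\dots$ **do**
>
> 1. Draw a batch $\mathcal S_t$ of $b$ new samples.
> 2. Set $\alpha_t\leftarrow\arg\min_{\alpha\in\mathbb R}f_{\mathcal S_t}(\mathbf x_t+\alpha\mathbf d_t)$ and $\mathbf x_{t+1}\leftarrow\mathbf x_t+\alpha_t\mathbf d_t$.
> 3. Set $\mathbf g_{t+1}\leftarrow\nabla f_{\mathcal S_t}(\mathbf x_{t+1})$ and $\mathbf u_t\leftarrow\mathbf g_{t+1}-\nabla f_{\mathcal S_t}(\mathbf x_t)$.
> 4. Set $\beta_{t+1}\leftarrow\mathbf g_{t+1}^\top\mathbf u_t/\mathbf d_t^\top\mathbf u_t$ and $\mathbf d_{t+1}\leftarrow-\mathbf g_{t+1}+\beta_{t+1}\mathbf d_t$.
>
> **end**

**Remark 1.** We take $y=\mathbf z^\top\mathbf w_*$, so the gradient noise vanishes at the solution. Noisy labels give the same iteration under ideal variance reduction, in which $f_{\mathcal S}(\mathbf w)$ is replaced by $f_{\mathcal S}(\mathbf w)-\nabla f_{\mathcal S}(\mathbf w_*)^\top\mathbf w$.

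**Remark 2.** The coefficient used in [18] contains the factor $|\mathbf g_{t+1}^\top\mathbf d_t|$, which is zero here. We therefore use the HS coefficient to study the effect of conjugacy.

### 3.2. Theoretical analysis

We consider a sequence of problems with $n\to\infty$ and arbitrary starting points $\mathbf x_0\ne\mathbf w_*$.

**Assumption 1.** *We have $y=\mathbf z^\top\mathbf w_*$ and $\mathbf z=H^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ has a density and $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^\top=I$. For a constant $K$, $\mathbb E(\mathbf a^\top\boldsymbol\zeta)^4\le K$ for all unit $\mathbf a$. For each fixed integer $j\ge0$, $\operatorname{Var}(\boldsymbol\zeta^\top H^j\boldsymbol\zeta)=o(n^2)$.*

**Assumption 2.** *The ratio $n/b$ has a limit in $(0,\infty)$. For fixed $0<\mu<L$, we have $\mu I\preceq H\preceq LI$. The empirical eigenvalue distribution of $H$ converges to a law $\rho$ whose support contains $\mu$ and $L$.*

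Assumption 1 covers Gaussian features. More generally, it holds if $\boldsymbol\zeta$ has independent standardized coordinates with densities and uniformly bounded fourth moments. The law $\rho$ may have atoms and gaps.

The size and the spectrum of the sampling noise are

$$\sigma^2=\lim\frac{\operatorname{tr}H^2}{b},\qquad \nu(d\lambda)=\frac{\lambda^2\rho(d\lambda)}{\int\lambda^2d\rho}. \tag{3.1}$$

#### 3.2.1. Reduction to a deterministic recursion

In the coordinates $H^{1/2}(\mathbf w-\mathbf w_*)$, the objective is half the squared norm. Let $r_t\mathbf e_t$, with $\|\mathbf e_t\|=1$ and $r_t>0$, be the point of the $t$-th search line nearest to the origin. Let $\mathbf v_t=-H^{1/2}\mathbf d_t/\|H^{1/2}\mathbf d_t\|$. The pair $(\mathbf e_t,\mathbf v_t)$ is orthonormal.

Let $\mathcal X$ be the set of measures $\Sigma$ on $[\mu,L]$ with values in the positive semidefinite $2\times2$ matrices and total mass $I$. It is compact and metrizable under weak convergence, which is the same as convergence of all moments. The state of the algorithm is the spectral measure $\widehat\Sigma_t\in\mathcal X$ given by

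$$\int\lambda^j\,d\widehat\Sigma_t=[\mathbf e_t\ \mathbf v_t]^\top H^j[\mathbf e_t\ \mathbf v_t],\qquad j\ge0.$$

For $\Sigma\in\mathcal X$, define

$$h=\int\lambda\,d\Sigma_{11},\qquad k=\int\lambda\,d\Sigma_{12},\qquad \omega^2=\int(\lambda-h)^2d\Sigma_{11}-k^2+\sigma^2,$$

with $\omega>0$. Then $\mu\le h\le L$, and the Cauchy-Schwarz inequality gives $\sigma^2\le\omega^2\le L^2+\sigma^2$. Put

$$a=\frac{\sigma^2}{\omega^2},\quad (c,s)=\frac{(\omega,h)}{\sqrt{\omega^2+h^2}},\quad Q=\begin{pmatrix}c&-s\\ s&c\end{pmatrix},\quad B(\lambda)=\begin{pmatrix}1&0\\ \frac{\lambda-h}{\omega}&-\frac k\omega\end{pmatrix}.$$

With $M=QB$ and $N=Q\operatorname{diag}(0,a)Q^\top$, set

$$\Sigma^+=B\Sigma B^\top+\operatorname{diag}(0,a)\,\nu,\qquad \Phi(\Sigma)=Q\Sigma^+Q^\top=M\Sigma M^\top+N\nu. \tag{3.2}$$

The definitions of $h,k,\omega$ show that $\Sigma^+$ has total mass $I$. Thus $\Phi$ is a continuous map of $\mathcal X$ into itself.

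Below, $o_P(1)$ denotes a quantity whose norm tends to zero in probability as $n\to\infty$, uniformly in $t$ and in the starting point.

**Lemma 2.** *Under Assumptions 1 and 2, Algorithm 1 is almost surely well defined for large $n$, and $\operatorname{dist}(\widehat\Sigma_{t+1},\Phi(\widehat\Sigma_t))=o_P(1)$. With coefficients evaluated at $\widehat\Sigma_t$, the following hold up to $o_P(1)$:*

$$\frac{f(\mathbf x_{t+2})}{f(\mathbf x_{t+1})}=c_t^2,\qquad \alpha_{t+1}=\frac{h_t}{h_t^2+\omega_t^2},\qquad \beta_{t+2}=-\frac{k_{t+1}\omega_t}{h_t^2+\omega_t^2}. \tag{3.3}$$

*For standard Gaussian $\boldsymbol\zeta$, the logarithm of $f(\mathbf x_{t+2})/f(\mathbf x_{t+1})$ has a second moment bounded uniformly in $t$ and large $n$.*

*Proof.* Drop the index $t$, and let $W=b^{-1}\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i^\top$ be formed from the new batch. Define

$$\eta=-\frac{\mathbf e^\top W\mathbf v}{\mathbf v^\top W\mathbf v},\quad \tilde{\mathbf e}=\mathbf e+\eta\mathbf v,\quad \tilde k=\frac{\tilde{\mathbf e}^\top WHW\mathbf v}{\mathbf v^\top W\mathbf v},\quad \boldsymbol\delta=HW\tilde{\mathbf e}-\tilde k\mathbf v.$$

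One step of the algorithm is exactly

$$H^{1/2}(\mathbf x_{t+1}-\mathbf w_*)=r\tilde{\mathbf e},\qquad H^{1/2}\mathbf d_{t+1}=-r\boldsymbol\delta,\qquad \beta_{t+1}=-\frac{r\tilde k}{\|H^{1/2}\mathbf d_t\|}. \tag{3.4}$$

*Gaussian bounds.* Let $P$ project onto $\{\mathbf e,\mathbf v\}^\perp$. The distance of the new search line from the origin satisfies

$$\frac{\|P\boldsymbol\delta\|}{\|\boldsymbol\delta\|}\le\frac{r_{t+1}}{r_t}\le\|\tilde{\mathbf e}\|,\qquad \|\boldsymbol\delta\|\le L\|W\|\,\|\tilde{\mathbf e}\|\Big(1+\frac{\|W\|}{\mathbf v^\top W\mathbf v}\Big).$$

Let $P'$ project onto an $(n-4)$-dimensional space orthogonal to $\mathbf e,\mathbf v,H^{-1}\mathbf e,H^{-1}\mathbf v$. Then $\|P\boldsymbol\delta\|\ge\mu\|P'W\tilde{\mathbf e}\|$.

For Gaussian samples, condition on their $\mathbf e$- and $\mathbf v$-coordinates. This shows that $b^2\|P'W\tilde{\mathbf e}\|^2$ is a product of independent chi-squared variables with $b-1$ and $n-4$ degrees of freedom. Also, $b\,\mathbf v^\top W\mathbf v$ is chi-squared with $b$ degrees of freedom, $\mathbb E\eta^2=1/(b-2)$, and $\mathbb E\|W\|=O(1)$. Since $f(\mathbf x_{t+1})=r^2(1+\eta^2)/2$, the moment bound follows.

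In particular, the new line is well defined and misses the origin almost surely. This extends to every law with a density by absolute continuity. The events that $\alpha_t=0$, or that the initial line meets the origin, are nontrivial polynomial conditions on a batch and also have probability zero.

*Concentration.* Under Assumption 1, uniformly over unit vectors $\mathbf a,\mathbf a'$,

$$\mathbf a^\top(W-I)\mathbf a'=o_P(1),\qquad \mathbf a^\top(W-I)H^j(W-I)\mathbf a'=\frac{\operatorname{tr}H^j}{b}\,\mathbf a^\top\mathbf a'+o_P(1). \tag{3.5}$$

The first quantity is centered and has variance at most $K/b$. The second equals $b^{-2}\sum_{i,l}\mathbf Y_i^\top H^j\mathbf Y_l'$, where $\mathbf Y_i=\boldsymbol\zeta_i\boldsymbol\zeta_i^\top\mathbf a-\mathbf a$ and $\mathbf Y_i'$ is defined likewise. These vectors are centered, with covariance at most $KI$. Terms belonging to different unordered pairs $i\ne l$ are uncorrelated, so the off-diagonal part has second moment $O(n/b^2)$. By Cauchy-Schwarz, $\mathbf Y_i^\top H^j\mathbf Y_i'$ differs from $(\boldsymbol\zeta_i^\top\mathbf a)(\boldsymbol\zeta_i^\top\mathbf a')\operatorname{tr}H^j$ by $o(n)$ in mean absolute value. This proves (3.5).

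*The limit step.* By (3.5), $\eta=o_P(1)$, $\|W\mathbf v\|$ is bounded in probability, and $\tilde k=k+o_P(1)$. Hence

$$\boldsymbol\delta=h\mathbf e+\omega\mathbf m+o_P(1),\qquad \mathbf m=\frac{(H-hI)\mathbf e-k\mathbf v+H(W-I)\mathbf e}{\omega}.$$

By (3.1) and (3.5), $[\mathbf e\ \mathbf m]^\top H^j[\mathbf e\ \mathbf m]=\int\lambda^jd\widehat\Sigma_t^++o_P(1)$ for each $j$. In particular, $(\mathbf e,\mathbf m)$ is asymptotically orthonormal. Up to $o_P(1)$, we therefore have

$$\|\boldsymbol\delta\|^2=h^2+\omega^2,\qquad \mathbf v_{t+1}=s\mathbf e+c\mathbf m,\qquad \mathbf e_{t+1}=c\mathbf e-s\mathbf m,\qquad r_{t+1}/r_t=c.$$

This proves the claim about $\Phi$. Together with (3.4), it gives the first and third formulas in (3.3). For the second, take the inner product of $r_{t+1}\tilde{\mathbf e}_{t+1}=r_t(\tilde{\mathbf e}_t-\alpha_{t+1}\boldsymbol\delta_t)$ with $\mathbf v_{t+1}$. □

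#### 3.2.2. A monotone entropy

We now study deterministic orbits $\Sigma_{t+1}=\Phi(\Sigma_t)$. The next identity records what remains of conjugacy after sampling.

**Lemma 3.** *Along every orbit,*

$$k_{t+1}=-\omega_t\Big(\frac{h_{t+1}}{h_t}-a_t\Big). \tag{3.6}$$

*Proof.* By (3.2), the first column of $A^+=\int\lambda\,d\Sigma_t^+$ is $(h_t,\ \omega_t-\sigma^2/\omega_t)^\top$. The matrix $A=\int\lambda\,d\Sigma_{t+1}$ satisfies $AQ_t=Q_tA^+$. Comparing the $(1,1)$ entries gives $h_{t+1}\omega_t+k_{t+1}h_t=h_t\sigma^2/\omega_t$. □

Let $G_t(\lambda)$ be the density, with respect to $\nu$, of the absolutely continuous part of $\Sigma_t$. Define

$$\Psi_t=\int\log\det G_t\,d\nu,\qquad \Lambda_t=\Psi_{t+1}+\log\frac{\omega_t^2}{h_t^2}-a_t.$$

**Theorem 1.** *There are positive constants $C_1,C_2$, depending only on $\mu,L,\sigma$, such that every orbit satisfies $|\Lambda_t|\le C_1$ for $t\ge1$ and*

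$$\Lambda_t-\Lambda_{t-1}\ge C_2\big[(h_t-h_{t-1})^2+(\omega_t-\omega_{t-1})^2\big],\qquad t\ge2. \tag{3.7}$$

*Proof.* By (3.2), $G_{t+1}=M_tG_tM_t^\top+N_t$. Therefore

$$(G_{t+1})_{11}\ge a_ts_t^2,\qquad \det G_{t+1}=\frac{k_t^2\det G_t+\sigma^2(G_t)_{11}}{\omega_t^2}. \tag{3.8}$$

Thus $\det G_t$ has a uniform positive lower bound for $t\ge2$. Since $\log\det G\le\operatorname{tr}G-2$ and $\int G_t\,d\nu\preceq I$, we also have $\Psi_t\le0$. This proves that $\Lambda_t$ is bounded.

Fix $t\ge2$, and consider the Schur complement

$$V=\frac{\det G_t}{(G_t)_{11}}=\min_{x\in\mathbb R}\,(-x,1)\,G_t\,(-x,1)^\top>0.$$

Choose $x=u(\lambda-h_t)$ for a constant $u$. The singular part of $\Sigma_t$ is positive semidefinite, so

$$\int V\,d\nu\le1-2uk_t+u^2(k_t^2+\omega_t^2-\sigma^2).$$

The coefficient of $u^2$ is the variance of $(\Sigma_t)_{11}$. It is positive by (3.8), because $\nu$ is not a point mass. Minimizing over $u$ yields

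$$0<\int V\,d\nu\le\frac{\omega_t^2-\sigma^2}{k_t^2+\omega_t^2-\sigma^2}.$$

In particular, $a_t<1$. The function $V\mapsto\log(k_t^2+\sigma^2/V)$ is convex and decreasing. By (3.8) and Jensen's inequality,

$$\Psi_{t+1}-\Psi_t=\int\log\frac{k_t^2+\sigma^2/V}{\omega_t^2}\,d\nu\ \ge\ \log\Big(\frac{k_t^2}{\omega_t^2(1-a_t)}+a_t\Big). \tag{3.9}$$

Write $\tau=h_t/h_{t-1}$ and $\Delta=a_{t-1}-a_t\in(-1,1)$. By Lemma 3, the argument of the last logarithm is

$$\frac{\omega_{t-1}^2}{\omega_t^2}\Big[\frac{(\tau-a_{t-1})^2}{1-a_t}+a_{t-1}\Big]=\frac{\omega_{t-1}^2}{\omega_t^2}\cdot\frac{\tau^2}{1+\Delta}\Big[1+\frac{a_{t-1}}{1-a_t}\cdot\frac{(\tau-1-\Delta)^2}{\tau^2}\Big].$$

Here we used

$$\frac{x^2}{u}+\frac{y^2}{v}=\frac{(x+y)^2}{u+v}+\frac{(xv-yu)^2}{uv(u+v)}$$

with $x=\tau-a_{t-1}$, $u=1-a_t$ and $y=v=a_{t-1}$. Substitution in (3.9) gives

$$\Lambda_t-\Lambda_{t-1}\ge\big[\Delta-\log(1+\Delta)\big]+\log\Big(1+a_{t-1}\frac{(\tau-1-\Delta)^2}{\tau^2}\Big).$$

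The first term is at least $\Delta^2/4$. Since $\tau\in[1/\kappa,\kappa]$ and $a_{t-1}\in[\sigma^2/(L^2+\sigma^2),1]$, the second is at least a constant times $(\tau-1-\Delta)^2$. Their sum controls $\Delta^2+(\tau-1)^2$, which proves (3.7). □

#### 3.2.3. Identification of the limit

For $p,q>0$, define

$$\ell_-(p)=\sup\Big\{x<\mu:\int\frac{p\,d\nu}{\lambda-x}\le1\Big\},\qquad \ell_+(q)=\inf\Big\{x>L:\int\frac{q\,d\nu}{x-\lambda}\le1\Big\}.$$

On $x<\mu$, the function $F(x)=(\int(\lambda-x)^{-1}d\nu)^{-1}$ satisfies $F'\le-1$ by Cauchy-Schwarz. The function $\ell_-$ is its inverse, extended by the constant $\mu$. Hence $\ell_-$ is nonincreasing and 1-Lipschitz. Likewise, $\ell_+$ is nondecreasing and 1-Lipschitz, with $L\le\ell_+(q)\le L+q$.

The limit is described by the system

$$\ell_-(p)=\frac{2p^2}{q-p}+\frac{\sigma^2}{q},\qquad \ell_+(q)=\frac{2q^2}{q-p}-\frac{\sigma^2}{p},\qquad 0<p<q. \tag{3.10}$$

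**Lemma 4.** *System (3.10) has at most one solution.*

*Proof.* Subtracting the equations gives

$$\big[\ell_-(p)+2p-\sigma^2/p\big]+\big[2q-\ell_+(q)-\sigma^2/q\big]=0.$$

Both brackets are strictly increasing. Two distinct solutions could therefore be labeled so that $p<p'$ and $q>q'$. The right side of the first equation in (3.10) would then be strictly larger at $(p',q')$, while its left side would be no larger. □

**Lemma 5.** *Let $h\in[\mu,L]$, $\omega\ge\sigma$ and $k=\sigma^2/\omega-\omega$, and form $a,c,s,M,N$ from these numbers. Suppose that $\Sigma\in\mathcal X$ satisfies*

$$\Sigma=M\Sigma M^\top+N\nu,\qquad \int\lambda\,d\Sigma_{11}=h. \tag{3.11}$$

*Then $p=\omega(1-c)/s$ and $q=\omega(1+c)/s$ solve (3.10), and*

$$\omega^2=pq,\qquad h=\frac{2pq}{q-p},\qquad c=\frac{q-p}{q+p}. \tag{3.12}$$

*Moreover, $M(\lambda)$ has spectral radius less than one for $\nu$-almost every $\lambda$.*

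*Proof.* Relations (3.12) follow from the definitions. Put

$$D=\det M=1-a\in[0,1),\qquad \theta(\lambda)=\operatorname{tr}M=c(1+D)-\frac{s(\lambda-h)}{\omega}.$$

Consider the scalar measures $X=\Sigma_{11}$ and $Y=(M\Sigma)_{11}$, whose total masses are $1$ and $c$. The adjugate of $M$ is $M'=\theta I-M$. The first row of $M'N$ vanishes, because $M'N=\operatorname{diag}(0,a)Q^\top$.

Use (3.11) to compute the $(1,1)$ entries of $M'\Sigma$ and $M'\Sigma M'^\top$. This gives

$$\theta X-Y=DY,\qquad \theta^2X-2\theta Y+X-as^2\nu=D^2X.$$

Inserting the first identity in the second and dividing by $a=1-D$, we obtain $(1+D)X-\theta Y=s^2\nu$. Consequently,

$$(1+D\mp\theta)(X\pm Y)=s^2\nu. \tag{3.13}$$

The measures $X\pm Y$ are nonnegative, since

$$2(X\pm Y)=\big((I\pm M)\Sigma(I\pm M)^\top\big)_{11}+as^2\nu.$$

Thus $\pi_-=(X+Y)/(1+c)$ and $\pi_+=(X-Y)/(1-c)$ are probability measures on $[\mu,L]$. Multiplying (3.13) by $\omega/s$ gives

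$$(\lambda-\lambda_-)\pi_-=p\nu,\qquad(\lambda_+-\lambda)\pi_+=q\nu, \tag{3.14}$$

where $\lambda_-=h-(1+D)p$ and $\lambda_+=h+(1+D)q$. By (3.12), these two numbers are the right sides of (3.10).

By (3.14), $\nu$ is carried by $(\lambda_-,\lambda_+)$. Hence $\lambda_-\le\mu$ and $\lambda_+\ge L$. Furthermore,

$$\int\frac{p\,d\nu}{\lambda-\lambda_-}=1-\pi_-(\{\lambda_-\})\le1,$$

with equality if $\lambda_-<\mu$. This says that $\lambda_-=\ell_-(p)$. In the same way, $\lambda_+=\ell_+(q)$.

Finally, $|\theta|<1+D$ on $(\lambda_-,\lambda_+)$. Since $0\le D<1$, both eigenvalues of $M$ lie in the open unit disk there. □

**Lemma 6.** *System (3.10) has exactly one solution. Let $h,\omega$ be given by (3.12). Then $(h_t,\omega_t,k_t)\to(h,\omega,\sigma^2/\omega-\omega)$ as $t\to\infty$, uniformly over $\Sigma_0\in\mathcal X$.*

*Proof.* Take any sequence of orbits and shift them by times tending to infinity. By compactness and the continuity of $\Phi$, a subsequence converges to a two-sided orbit $(\Sigma_t)_{t\in\mathbb Z}$. In view of Lemma 3, it suffices to show that every two-sided orbit has $(h_t,\omega_t)$ identically equal to the stated value.

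*Limits at both ends.* By Theorem 1, $\Lambda_t$ is bounded and monotone on $\mathbb Z$, and the increments of $(h_t,\omega_t)$ tend to zero as $|t|\to\infty$. Suppose that $(h_{t_j},\omega_{t_j})\to(h,\omega)$ with $|t_j|\to\infty$.

Choose $J_j\to\infty$ so slowly that this convergence is uniform on $[t_j-1,t_j+J_j]$. By Lemma 3, $k_t\to\sigma^2/\omega-\omega$ uniformly on $[t_j,t_j+J_j]$. Any weak limit point of the averages of $\Sigma_t$ over these windows satisfies (3.11). Lemmas 4 and 5 show that (3.10) is solvable and that $(h,\omega)$ is uniquely determined. Hence $(h_t,\omega_t,M_t,N_t)$ has the same limit $(h,\omega,M,N)$ at $+\infty$ and at $-\infty$.

*Comparison of the entropies.* Put

$$G^J=\sum_{0\le j<J}M^jN(M^j)^\top,\qquad 2\le J\le\infty.$$

For $\nu$-almost every $\lambda$, the spectral radius of $M(\lambda)$ is less than one. The recursion $G_{t+1}=M_tG_tM_t^\top+N_t$ then gives $G_t(\lambda)\to G^\infty(\lambda)$ as $t\to+\infty$.

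The functions $\log\det G_t$ are bounded below. They are bounded above by $2\log\operatorname{tr}G_t$, where $\int\operatorname{tr}G_t\,d\nu\le2$. They are therefore uniformly integrable, and

$$\lim_{t\to+\infty}\Psi_t=\int\log\det G^\infty d\nu.$$

On the other hand, $G_t$ dominates the sum of the contributions of $N_{t-1},\dots,N_{t-J}$. For fixed finite $J$, this sum converges to $G^J$ uniformly in $\lambda$ as $t\to-\infty$. As in (3.8), $\det G^J$ is bounded away from zero. Hence

$$\liminf_{t\to-\infty}\Psi_t\ge\sup_{J<\infty}\int\log\det G^Jd\nu=\int\log\det G^\infty d\nu,$$

by monotone convergence.

It follows that $\Lambda_{-\infty}\ge\Lambda_{+\infty}$. The nondecreasing sequence $\Lambda_t$ is therefore constant, and (3.7) shows that $(h_t,\omega_t)$ is constant. □

We can now prove the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $(p,q)$ be the solution of (3.10). Put*

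$$R=\Big(\frac{q-p}{q+p}\Big)^2,\qquad \alpha=\frac{2(q-p)}{(q+p)^2},\qquad \beta=R\Big(1-\frac{\sigma^2}{pq}\Big).$$

*As $n$ and $t$ tend to infinity in any manner, Algorithm 1 satisfies*

$$\alpha_t\to\alpha,\qquad\beta_t\to\beta,\qquad\frac{f(\mathbf x_{t+1})}{f(\mathbf x_t)}\to R$$

*in probability, uniformly over starting points. For standard Gaussian $\boldsymbol\zeta$, also*

$$\mathbb E\,\Big|\frac1t\log\frac{f(\mathbf x_t)}{f(\mathbf x_1)}-\log R\Big|\to0. \tag{3.15}$$

*Proof.* Fix $J$. Lemma 2 and the uniform continuity of $\Phi$ give

$$\operatorname{dist}\big(\widehat\Sigma_t,\Phi^J(\widehat\Sigma_{t-J})\big)=o_P(1),$$

uniformly in $t\ge J$. By Lemma 6, the coefficients of $\Phi^J(\Sigma)$ are arbitrarily close to their limits for large $J$, whatever $\Sigma$ is. The coefficients of $\widehat\Sigma_t$ therefore converge in probability. Formulas (3.3) and (3.12) give the three limits.

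In the Gaussian case, the moment bound in Lemma 2 upgrades the convergence of $\log(f(\mathbf x_{t+1})/f(\mathbf x_t))$ to convergence in mean. Averaging over $t$ proves (3.15). □

Algorithm 1 can be written as (1.2) with learning rate $\alpha_t$ and momentum $\alpha_t\beta_t/\alpha_{t-1}$. Its parameters thus converge to those of a fixed heavy-ball method, and its limiting speed is $\gamma=p/q$.

## 4. Comparative analysis

### 4.1. The critical batch size

The function $q\mapsto2q-\ell_+(q)$ is continuous and increases with slope at least one. Its unique zero $q_*$ lies in $[L/2,L]$. Define

$$b_*=\frac{\operatorname{tr}H^2}{\mu q_*},\qquad \chi=\lim\frac{b_*}{b}=\frac{\sigma^2}{\mu q_*},\qquad \hat\lambda=\lim\frac{\operatorname{tr}H^2}{\operatorname{tr}H}=\Big(\int\frac{d\nu}{\lambda}\Big)^{-1}.$$

**Theorem 3.** *The limiting speed $\gamma=p/q$ has the following properties.*

*(i) For every batch ratio,*

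$$\frac{\mu^2}{4\mu L+16\sigma^2}\le\gamma\le\frac{4\hat\lambda}{L},\qquad \gamma<\frac1{\sqrt\kappa}.$$

*(ii) Below the critical batch size, that is, for $\chi>1$,*

$$\gamma\le\frac{2}{(\chi-1)\kappa}.$$

*(iii) Above the critical batch size, that is, for $\chi<1$,*

$$\gamma\ge\frac{1-\chi}{16}\min\Big\{\frac1{\sqrt\kappa},\frac{\hat\lambda}{L}\Big\}.$$

*(iv) Along any family of limiting spectra with $\hat\lambda/\sqrt{\mu L}\to\infty$ and fixed $\chi<1$,*

$$\gamma=(1+o(1))\sqrt{\frac{(1-\chi)\mu}{2q_*}}.$$

*Proof.* Write $\lambda_-=\ell_-(p)$ and $\lambda_+=\ell_+(q)$. By (3.10) and (3.12),

$$\frac{2\gamma^2q}{1-\gamma}+\frac{\sigma^2}{q}=\lambda_-\le\mu,\qquad \frac{2q}{1-\gamma}>\lambda_+\ge L,\qquad \frac{2p}{1-\gamma}=h\ge\mu. \tag{4.1}$$

Also, $2q-\ell_+(q)=\sigma^2/p-h$. The slope bound for the left side gives

$$q\le q_*+\frac{\sigma^2}{p},\qquad q_*\le q+h=q\,\frac{1+\gamma}{1-\gamma}. \tag{4.2}$$

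Since $\lambda_->0$, the definition of $\ell_-$ gives $p\le\hat\lambda$. In the other direction, for $0<\delta<1$,

$$\lambda_-\le(1-\delta)\mu\quad\Longrightarrow\quad\frac1p=\int\frac{d\nu}{\lambda-\lambda_-}\le\frac1{\delta\hat\lambda}. \tag{4.3}$$

(i) The first two relations in (4.1) give $\gamma^2<\mu/L$. If $\kappa\ge4$, then $\gamma<1/2$ and $q\ge L/4$, so $\gamma\le4\hat\lambda/L$. If $\kappa<4$, this bound holds because $4\hat\lambda/L>1$.

For the lower bound we may assume $\gamma\le1/2$. Then $p\ge\mu/4$, and (4.2) gives

$$\gamma\ge\frac{p^2}{Lp+\sigma^2}\ge\frac{\mu^2}{4\mu L+16\sigma^2}.$$

(ii) By (4.1), $q\ge\sigma^2/\mu=\chi q_*$. By (4.2),

$$\gamma\le\frac{\sigma^2}{q(q-q_*)}\le\frac{\mu}{(\chi-1)q_*}\le\frac2{(\chi-1)\kappa}.$$

(iii) Put $\varepsilon=1-\chi$. We may assume $\gamma\le\varepsilon/4$. Then $p\ge3\mu/8$, and (4.2) gives

$$q\le4L,\qquad \frac{\sigma^2}{q}\le(1-\varepsilon)\mu\,\frac{1+\varepsilon/4}{1-\varepsilon/4}\le\Big(1-\frac\varepsilon2\Big)\mu.$$

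If $\lambda_-\le(1-\varepsilon/4)\mu$, then (4.3) yields $\gamma\ge\varepsilon\hat\lambda/(16L)$. Otherwise, (4.1) yields $2\gamma^2q/(1-\gamma)\ge\varepsilon\mu/4$, so $\gamma^2\ge3\varepsilon/(128\kappa)$. Either bound suffices.

(iv) Since $\hat\lambda\le L$, we have $\kappa\to\infty$. By (i) and (iii), $\gamma$ has order $\kappa^{-1/2}$. The preceding estimates eventually give $L/4\le q\le4L$, so $p$ has order $\sqrt{\mu L}$. Thus $\sigma^2/p=o(L)$, and (4.2) gives $q/q_*\to1$. Since $p/\hat\lambda\to0$, (4.3) forces $\lambda_-/\mu\to1$. The first relation in (4.1) now gives the claim. □

### 4.2. Examples

**A spread-out spectrum.** Let $\rho$ be uniform on $[\mu,L]$, so that $\hat\lambda\ge2L/3$. Fix the ratio $b/b_*$ and let $\kappa$ grow. If the ratio exceeds one, the speed has order $\kappa^{-1/2}$, as for batch CG. If it is less than one, the speed has order $\kappa^{-1}$. An arbitrarily small fixed relative change of the batch size across $b_*$ thus changes the speed by a factor of order $\sqrt\kappa$.

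Here $b_*$ has order $n\kappa$. In a related finite-sum model, Lee et al. [11] found that a tuned heavy-ball method accelerates at batch size of order $\operatorname{tr}H/\sqrt{\mu L}$, which for this spectrum is $n\sqrt\kappa$.

**Two eigenvalues.** Let $H$ have only the eigenvalues $\mu$ and $L$, with limiting proportions $1-\kappa^{-2}$ and $\kappa^{-2}$. Batch CG terminates in two steps. However, $\hat\lambda\le2\mu$, so Theorem 3(i) gives $\gamma\le8/\kappa$ for every $\sigma>0$. At every batch ratio, the long-run speed is at most eight times the worst-case speed of steepest descent. The long-run rate is therefore discontinuous at zero noise.

## 5. Conclusions

We determined the long-run behavior of online Hestenes-Stiefel CG on high-dimensional least squares. A monotone entropy forces the method to become a heavy-ball iteration, whose parameters and rate are given by (3.10). The method converges linearly without tuning at every batch ratio. Its speed has order $\kappa^{-1/2}$ when the batch size exceeds $b_*$ by a fixed factor and $\operatorname{tr}H^2/\operatorname{tr}H$ is at least of order $\sqrt{\mu L}$. Both conditions are sharp.

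The results are asymptotic and do not bound the initial phase, during which a method with very large batches follows batch CG. Restarts, inexact line searches, and variance reduction with periodically updated snapshots lead to different recursions and are not covered here.

## References

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, **11** (1959), 1–16.
2. R. Bollapragada, T. Chen, R. Ward, On the fast convergence of minibatch heavy ball momentum, arXiv:2206.07553.
3. P. Deift, T. Trogdon, The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic, arXiv:1901.09007.
4. G. H. Golub, Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM J. Sci. Comput.*, **21** (1999), 1305–1320.
5. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409–436.
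6. X. Jiang, J. Jian, Improved Fletcher-Reeves and Dai-Yuan conjugate gradient methods with the strong Wolfe line search, *J. Comput. Appl. Math.*, **348** (2019), 525–534.
7. X. B. Jin, X. Y. Zhang, K. Huang, G. G. Geng, Stochastic conjugate gradient algorithm with variance reduction, *IEEE Trans. Neural Networks Learn. Syst.*, **30** (2019), 1360–1369.
8. R. Johnson, T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems, 2013.
9. R. Killip, B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory, *Ann. of Math.*, **158** (2003), 253–321.
10. A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, **29** (2007), 1267–1280.
11. K. Lee, A. N. Cheng, C. Paquette, E. Paquette, *Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions*, Advances in Neural Information Processing Systems, 2022.
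12. J. Nocedal, S. J. Wright, *Numerical optimization*, 2nd ed., New York: Springer, 2006.
13. Y. Notay, Flexible conjugate gradients, *SIAM J. Sci. Comput.*, **22** (2000), 1444–1460.
14. B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), 1–17.
15. N. N. Schraudolph, T. Graepel, *Combining conjugate direction methods with stochastic approximation of gradients*, Proceedings of the 9th International Workshop on Artificial Intelligence and Statistics, 2003.
16. D. Scieur, F. Pedregosa, *Universal average-case optimality of Polyak momentum*, Proceedings of the 37th International Conference on Machine Learning, 2020.
17. Y. Wu, M. Ren, R. Liao, R. Grosse, *Understanding short-horizon bias in stochastic meta-optimization*, International Conference on Learning Representations, 2018.
18. W. Xue, P. Wan, Q. Li, P. Zhong, G. Yu, T. Tao, An online conjugate gradient algorithm for large-scale data analysis in machine learning, *AIMS Math.*, **6** (2021), 1515–1537.
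19. Y. Zeng, J. F. Cai, D. Han, J. Xie, Randomized conjugate gradient least squares, arXiv:2605.25034.
20. Y. Zeng, D. Han, Y. Su, J. Xie, On adaptive stochastic heavy ball momentum for solving linear systems, arXiv:2305.05482.
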